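# A Direct Proof of Persistency of Excitation in Standard and Affine Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We consider radial basis function (RBF) networks with fixed centers and an invertible interpolation matrix. Gorinevsky proved that the regressor is persistently exciting if every time window of a fixed length contains an input from the diagonal dominance domain of each cardinal function. We prove this theorem with one chain of inequalities, which also gives an explicit excitation level. The same chain proves his theorem on affine networks, provided that the condition number left undefined in its statement is the 1-norm or the Frobenius one. For the spectral condition number, we show that the affine theorem is false. It becomes true if that number is multiplied by $\sqrt{N_u+1}$, where $N_u$ is the number of controls. No smaller factor suffices when $N_u+1=4,16,64,\ldots$**

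## I. Introduction

IDENTIFICATION of a nonlinear mapping by a radial basis function (RBF) network with fixed centers is a linear regression problem. The usual recursive estimators recover the network weights under persistency of excitation (PE) of the regressor [4]. An experimenter chooses the inputs rather than the regressor, so PE has to be expressed in terms of the inputs.

Sanner and Slotine [10] obtained PE for inputs that pass through the centers exactly. Gorinevsky [5] replaced each center by the whole domain in which its cardinal function dominates all the others. This is the main theorem of [5]. A second theorem there treats networks that are affine in a control vector. Other PE conditions, such as those of Kurdila, Narcowich, and Ward [6] and of Paruchuri, Guo, and Kurdila [9], use balls around the centers. The eigenvalue continuity argument in [9] is short, but it gives balls of unspecified radius and does not recover the domains of [5].

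In this paper, we prove the main theorem of [5] at full strength by showing that any given parameter direction is excited by a single sample. The sample is found by looking at the largest component of a vector. This device is classical. It is the standard proof of the Levy–Desplanques theorem [11], and it underlies Varah's bound [12] and the block theory of Feingold and Varga [3]. It is also used in [5], whose proofs are the closest to ours. None of these results is assumed below.

For the standard network, the gain is one of economy. The proof in [5] passes to a second Gram matrix and plays two estimates against each other to reach a contradiction. We need one estimate, applied to the original regressor.

For the affine network, the gain is larger. The argument in [5] combines $N_u+1$ samples and uses an extended interpolation matrix, two-sided bounds on the cardinal functions, and a uniform singular value bound for the controls. Selecting one sample makes all of these unnecessary. The affine theorem does need a qualification, since [5] does not define the condition number appearing in it. We prove the theorem for the 1-norm and Frobenius condition numbers. For the spectral one, which is the most natural reading of [5], we give a counterexample and a corrected statement.

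The paper is arranged as follows.

Section II fixes the notation and recalls the PE property.

Section III states the result for the standard network.

Section IV states the affine result and the counterexample.

The proofs are collected in the Appendix.

## II. Radial Basis Function Regression

### A. Regressor and Cardinal Functions

Let $h$ be a radial function on $\Re^{N_p}$, and let $Q^{(1)},\ldots,Q^{(N_a)}$ be the node centers. The regressor and the symmetric interpolation matrix are

$$\Phi(p)=\mathrm{col}\big(\{h(p-Q^{(j)})\}_{j=1}^{N_a}\big),\qquad H=\{h(Q^{(i)}-Q^{(j)})\}_{i,j=1}^{N_a}. \tag{1}$$

As in [5], we assume throughout that $H$ is invertible. This holds for distinct centers with Gaussians, multiquadrics, and reverse multiquadrics [8]. The cardinal functions $\chi_j$ are defined by

$$\Phi(p)=HX(p),\qquad X(p)=\mathrm{col}\big(\{\chi_j(p)\}_{j=1}^{N_a}\big). \tag{2}$$

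For $\varepsilon>0$, the diagonal dominance domain of node $j$ is

$$\mathcal A_j^\varepsilon=\{p:\ |\chi_j(p)|-\rho_j(p)>\varepsilon\},\qquad \rho_j(p)=\sum_{k\ne j}|\chi_k(p)|. \tag{3}$$

### B. Excitation in a Window

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\overline\sigma$, $\underline\sigma$ for the largest and smallest singular values. A *window* is a set $T$ of $K_e$ consecutive time instants. The Gram matrix of a regressor sequence $\Phi^{(t)}$ in this window is $\Psi_T=\sum_{t\in T}\Phi^{(t)}\Phi^{(t)T}$, and

$$\underline\sigma(\Psi_T)=\min_{\|z\|=1}\ \sum_{t\in T}\big(z^T\Phi^{(t)}\big)^2. \tag{4}$$

The sequence has the PE property if, for some $K_e$, the number (4) has a positive lower bound independent of $T$. The sums in [5, (17)] contain $K_e+1$ terms, which can only increase (4).

Thus it is enough to find, for each unit vector $z$, one large term in (4). The term may depend on $z$.

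## III. Persistency of Excitation

The following statement is [5, Theorem 1] with an explicit excitation level. Here $\Phi^{(t)}=\Phi(p^{(t)})$.

*Theorem 1:* Let $H$ be invertible and $\varepsilon>0$. Suppose that the window $T$ contains an input from each domain $\mathcal A_j^\varepsilon$, $1\le j\le N_a$. Then

$$\underline\sigma(\Psi_T)\ \ge\ \varepsilon^2\,\underline\sigma^2(H)/N_a. \tag{5}$$

In particular, the inputs provide PE if the hypothesis holds in every window of length $K_e$ with the same $\varepsilon$.

The proof is in the Appendix. The range $1<j\le N_a$ printed in [5] is a misprint: the proof there uses node 1, and inputs cycling through the other centers span only $N_a-1$ dimensions.

The proof of Theorem 1 uses nothing beyond (2)–(4). The next lemma serves only to construct examples. We denote the coordinate vectors by $e_k$ and the vector of ones by $\mathbf 1$.

*Lemma 1:* Let $N_p=N_a$, $Q^{(k)}=e_k$, and $h(p)=\exp(-\|p\|^2/d^2)$, so that

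$$H=(1-r)I+r\mathbf 1\mathbf 1^T,\qquad r=e^{-2/d^2}. \tag{6}$$

If all components of $Ha$ are positive, then $X(p)=ca$ for some input $p$ and some $c>0$.

*Remark 1:* Any proof of Theorem 1 also proves the Levy–Desplanques theorem, that a real matrix with strictly diagonally dominant rows is invertible. Indeed, change the signs of the rows of such a matrix to make its diagonal positive. Each row $a^T$ then has a positive sum, so $Ha$ is positive for large $d$. By Lemma 1, the rows are positive multiples of vectors $X(p)^T$, with one input in each $\mathcal A_j^\varepsilon$ for small $\varepsilon$. Theorem 1, applied to these inputs repeated periodically, shows that the rows are independent. The one nontrivial step that our proof retains is the textbook proof of this classical fact.

## IV. Persistency of Excitation in Affine RBF Network

### A. Sufficient Condition

Let $U\in\Re^{N_u}$ be the control vector, and put $m=N_u+1$. The affine network has the regressor

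$$\overline\Phi(p,U)=\Phi(p)\otimes W,\qquad W=\begin{bmatrix}1\\U\end{bmatrix}\in\Re^m. \tag{7}$$

We denote its Gram matrix in a window by $\overline\Psi_T$. For an invertible $m\times m$ matrix $\overline W$, consider the condition numbers

$$\mathrm{cond}_1(\overline W)=\|\overline W\|_1\|\overline W^{-1}\|_1,\qquad \mathrm{cond}_F(\overline W)=\frac{\|\overline W\|_F}{\underline\sigma(\overline W)},\qquad \mathrm{cond}_2(\overline W)=\frac{\overline\sigma(\overline W)}{\underline\sigma(\overline W)}.$$

The matrix norm $\|\cdot\|_1$ is the largest absolute column sum. We call $\mathrm{cond}_F$ the Frobenius condition number; it is the one studied by Demmel [2]. All three equal 1 for $m=1$.

*Theorem 2:* Let $H$ be invertible and $\varepsilon>0$. Let cond stand either for $\mathrm{cond}_F$ at all nodes or for $\mathrm{cond}_1$ at all nodes. Suppose that, for each node $j$, the window $T$ contains $m$ input pairs $(p^{(l_i)},U^{(l_i)})$ such that the matrix $\overline W$ with the columns $W^{(i)}=\mathrm{col}(1,U^{(l_i)})$ is invertible and

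$$|\chi_j(p^{(l_i)})|/\mathrm{cond}(\overline W)-\rho_j(p^{(l_i)})>\varepsilon,\qquad (i=1,\ldots,m). \tag{8}$$

Then

$$\underline\sigma(\overline\Psi_T)\ \ge\ \begin{cases}\varepsilon^2\underline\sigma^2(H)/N_a, & \mathrm{cond}=\mathrm{cond}_F,\\[2pt] \varepsilon^2\underline\sigma^2(H)/(mN_a), & \mathrm{cond}=\mathrm{cond}_1.\end{cases} \tag{9}$$

In particular, the inputs provide PE if the hypothesis holds in every window of length $K_e$ with the same $\varepsilon$.

Inequality (8) is condition (28) of [5]. The additional assumption $\underline\sigma(\overline W)>\sigma_0$ made there is not needed.

*Remark 2:* Enlarging cond only makes (8) harder to satisfy. The first bound in (9) therefore also holds for $\|\overline W\|_F\|\overline W^{-1}\|_F$ and for $\sqrt m\,\mathrm{cond}_2(\overline W)$, since both are at least $\mathrm{cond}_F(\overline W)$.

### B. The Spectral Condition Number

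The factor $\sqrt m$ in Remark 2 cannot be omitted in general.

*Theorem 3:* Let $m=N_u+1=4^s$, where $s\ge1$ is an integer, and let $1\le\gamma<\sqrt m$. There are a Gaussian network with $N_a=N_p=2m$ and a periodic input sequence with the following properties.

1) For some $\varepsilon>0$, every window of length $N_am$ satisfies the hypothesis of Theorem 2 with cond replaced by $\gamma\,\mathrm{cond}_2$. Moreover, $\underline\sigma(\overline W)=\sqrt m$ for every node.
2) All the regressors (7) lie in one hyperplane through the origin, so PE fails.

Taking $\gamma=1$ and $s=1$ shows that [5, Theorem 2] is false for the spectral condition number, with three controls and eight nodes. The gap in its proof lies between (42) and (45) of [5], where the ratios of cardinal functions are treated as if they were equal at all the selected samples.

Our construction uses a pair of mutually unbiased Hadamard matrices. Such pairs are well known [1], [7], and we write one out in the Appendix.

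## V. Conclusions

We have shown that, for an RBF network with an invertible interpolation matrix, the PE theorem of [5] follows from an estimate at one suitably chosen sample. The estimate gives the excitation level (5).

The same estimate handles affine networks under the 1-norm or Frobenius condition number. With the spectral condition number, an additional factor $\sqrt{N_u+1}$ is sufficient, and it is the least possible when $N_u+1=4^s$, $s\ge1$. We have not determined the least factor for other positive values of $N_u$.

## Appendix

*Proof of Theorem 1:* Let $\|z\|=1$, and let $x_j$ be a component of $x=Hz$ of largest modulus. Take an input $p\in\mathcal A_j^\varepsilon$ from the window. By (2) and (3),

$$|z^T\Phi(p)|=\Big|\sum_k x_k\chi_k(p)\Big|\ \ge\ |x_j|\big(|\chi_j(p)|-\rho_j(p)\big)\ \ge\ \varepsilon|x_j|\ \ge\ \frac{\varepsilon\,\underline\sigma(H)}{\sqrt{N_a}}.$$

The square of the left-hand side is a term of the sum in (4). □

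*Proof of Lemma 1:* We have $h(p-e_k)=c\exp(2p_k/d^2)$, where $c=\exp(-(\|p\|^2+1)/d^2)$ does not depend on $k$. The choice $p_k=(d^2/2)\ln(Ha)_k$ gives $\Phi(p)=cHa$, that is, $X(p)=ca$. □

*Proof of Theorem 2:* Write a unit vector $z\in\Re^{N_am}$, row by row, as an $N_a\times m$ matrix $Z$. Let $x_k^T$ be the rows of $HZ$. Then $\|HZ\|_F\ge\underline\sigma(H)$, and

$$z^T\overline\Phi(p,U)=\Phi(p)^TZW=\sum_k\chi_k(p)\,x_k^TW. \tag{10}$$

First let $\mathrm{cond}=\mathrm{cond}_F$. Choose $j$ with the largest $\|x_j\|$, take the matrix $\overline W$ of this node, and put $\kappa=\mathrm{cond}(\overline W)$. Since

$$\sum_i(x_j^TW^{(i)})^2\ \ge\ \underline\sigma^2(\overline W)\|x_j\|^2=\sum_i\|x_j\|^2\|W^{(i)}\|^2/\kappa^2,$$

some column $W$ satisfies $|x_j^TW|\ge\|x_j\|\|W\|/\kappa$. On the other hand, $|x_k^TW|\le\|x_j\|\|W\|$ for all $k$, and $\|W\|\ge1$ by (7). At the sample $(p,U)$ of this column, (10) and (8) give

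$$|z^T\overline\Phi(p,U)|\ \ge\ \|x_j\|\|W\|\big(|\chi_j(p)|/\kappa-\rho_j(p)\big)\ \ge\ \varepsilon\|x_j\|. \tag{11}$$

As $\|x_j\|\ge\underline\sigma(H)/\sqrt{N_a}$, the first bound in (9) follows from (4).

For $\mathrm{cond}=\mathrm{cond}_1$, choose $j$ with the largest $\|x_j\|_\infty$, and let $W$ be the column of its matrix $\overline W$ that maximizes $|x_j^TW|$. Then

$$|x_j^TW|=\|\overline W^Tx_j\|_\infty\ \ge\ \|x_j\|_\infty/\|\overline W^{-1}\|_1\ \ge\ \|x_j\|_\infty\|W\|_1/\mathrm{cond}_1(\overline W).$$

Also $|x_k^TW|\le\|x_j\|_\infty\|W\|_1$ for all $k$. Hence (11) holds with $\|x_j\|_\infty$ and $\|W\|_1$ in place of the Euclidean norms, and $\|x_j\|_\infty\ge\underline\sigma(H)/\sqrt{mN_a}$. □

*Proof of Theorem 3:* Split the eight vectors $(1,\pm1,\pm1,\pm1)^T$ into two classes according to the parity of the number of minus signs. Distinct vectors of one class differ in two places and are orthogonal. Vectors of opposite classes differ in one or three places and have the inner product $\pm2$.

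Taking $s$-fold Kronecker products within each class, we obtain two orthogonal bases $B_1,B_2$ of $\Re^m$. Their vectors have entries $\pm1$ and first entry 1, and

$$v^Tw=\pm\sqrt m,\qquad (v\in B_1,\ w\in B_2).$$

Take the network of Lemma 1 with $d=2$, and index its $2m$ nodes by the vectors of $B_1\cup B_2$. Note that $r=e^{-1/2}>1/2$. For each ordered pair $(v,w)$ of vectors from opposite bases, put

$$a=\sqrt m\,e_v-\tau e_w,\qquad \tau=v^Tw/\sqrt m=\pm1.$$

By (6), every component of $Ha$ is at least $-(1-r)+r(\sqrt m-1)=r\sqrt m-1>0$. Lemma 1 therefore gives an input $p$ with $X(p)=ca$, where $c=c_{vw}>0$. Pair it with the control $U$ defined by $\mathrm{col}(1,U)=w$. Let the input sequence run periodically through these $2m^2=N_am$ pairs.

To check 1), fix a node $v$. Every window of length $N_am$ contains the $m$ samples belonging to the pairs $(v,w)$. Their vectors $w$ form the opposite basis, so $\overline W^T\overline W=mI$. Thus $\mathrm{cond}_2(\overline W)=1$ and $\underline\sigma(\overline W)=\sqrt m$. At each of these samples,

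$$|\chi_v(p)|/\gamma-\rho_v(p)=c_{vw}\big(\sqrt m/\gamma-1\big)>0.$$

There are finitely many pairs, so one $\varepsilon>0$ serves for all of them.

To check 2), choose $Z\ne0$ so that, for each $u\in B_1\cup B_2$, the row of $HZ$ with index $u$ is $u^T$. By (10), the corresponding vector $z$ satisfies

$$z^T\overline\Phi(p,U)=c_{vw}\big(\sqrt m\,v^Tw-\tau\,w^Tw\big)=c_{vw}(\tau m-\tau m)=0$$

at every sample. □
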